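\documentclass[abstract=true,10pt]{scrartcl}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[left=2.3cm,right=2.3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Ex}[theorem]{Example}

\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cop}{\mathcal{C}}
\newcommand{\Aut}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{On uniqueness up to conjugacy of $D_1$-typical bivariate copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baire category results for copulas usually establish one typical property at a time. We show that for the metric $D_1$, the $L^1$-distance of the first partial derivatives, the typical bivariate copula can be written down. Let $Y=0.Y_1Y_2Y_3\ldots$ be the binary expansion of a uniform random variable and put $X=0.Y_2Y_4Y_6\ldots$ Then the copulas of $(\varphi(X),\varphi(Y))$, with $\varphi$ running through the measure-preserving bijections of $[0,1]$, form a dense $G_\delta$-set. Equivalently, in the strong operator topology a typical doubly stochastic operator is conjugate to the transfer operator of the one-sided Bernoulli shift with alphabet $[0,1]$. The same conjugacy class is co-meager among the stochastically increasing copulas with the uniform metric. In both spaces the conjugacy of a typical copula $C$ is given explicitly by $\partial_1C$, whereas $\partial_2C$ fails to exist on a set carrying all the mass of $C$. We then prove that every conjugacy class is meager for the symmetrized version of $D_1$ and, with respect to $D_1$, for exchangeable copulas, for linkages of dimension at least three, and for continuous semigroups of copulas.
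\end{abstract}

\section{Introduction}
What does a typical copula look like? Here a property is called \emph{typical} in a complete metric space if it holds on a co-meager set, that is, on a set containing a dense $G_\delta$. For the family $\Cop$ of bivariate copulas with the uniform metric $d_\infty$, a theorem of Kim \cite{kim} (see also \cite{eisner}) says that mutual complete dependence is typical, and Dietrich and Trutschnig \cite{DT} added that full support is typical too. These results reflect the fact that $d_\infty$ does not separate independence from complete dependence. The metric $D_1$ of \cite{tru} was designed to remove this defect. It compares first partial derivatives, or equivalently conditional distributions, and it corresponds to the strong operator topology for Markov operators. It is shown in \cite{DT} that copulas with very irregular first partial derivative are $D_1$-dense, which raises the question of what is $D_1$-typical.

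Category results for various subclasses of $\Cop$ can be found in \cite{DFT}. In the strong operator topology, Iwanik \cite{iwanik} studied the category of mixing, and Frej and Huczek \cite{FH} proved that zero operator entropy is typical. Their work was prompted by a list of problems on generic Markov operators which Vershik \cite{vershik} had posed in the setting of the weak topology. Each of these results concerns an individual property.

Our main result (Theorem \ref{thm:main}) determines the $D_1$-typical copula itself. Call two copulas \emph{conjugate} if one arises from the other by applying the same measure-preserving bijection of $[0,1]$ to both coordinates. Conjugate copulas describe the same Markov chain with relabeled states. We prove that \emph{one single conjugacy class is co-meager in $(\Cop,D_1)$}. It is the class of the copula $B$ of $(0.Y_2Y_4Y_6\ldots,\,0.Y_1Y_2Y_3\ldots)$, where the binary digits $Y_i$ are independent and fair, and it corresponds to the one-sided Bernoulli shift with alphabet $[0,1]$. A conjugation-invariant property is therefore typical exactly if $B$ has it. For the stochastically increasing copulas, a family containing all Extreme Value copulas, we obtain the same conclusion with respect to the uniform metric (Theorem \ref{thm:si}).

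The closest earlier result, and the model for ours, is the theorem of Eisner and M\'atrai \cite{EM} that a strongly typical contraction of a separable infinite-dimensional Hilbert space is unitarily equivalent to the backward shift of infinite multiplicity. It gives no information on Markov operators, which are nowhere dense among the contractions. Conjugacy is also a much finer relation than unitary equivalence, which does not even distinguish one-sided Bernoulli shifts with different alphabets. Deciding whether a map is one-sided Bernoulli is delicate in general (see \cite{HR} for finite alphabets). We construct the isomorphism directly from the variables $\partial_1C(X_{n-1},X_n)$ of the Markov chain with copula $C$. These innovations, and the use of a Doeblin condition to recover a chain from independent variables, go back to Wiener, Rosenblatt \cite{rosenblatt} and Hanson \cite{hanson}.

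The theorem has concrete consequences. For a $D_1$-typical copula $C$ of $(X,Y)$, the variable $X$ is a function of $Y$, while for almost every $x$ the map $y\mapsto\partial_1C(x,y)$ is a continuous, strictly increasing, singular distribution function. The other derivative $\partial_2C$ fails to exist on a set of full mass. The short lemma behind this last fact also confirms the conjecture of \cite[Section 3.2]{DT} on mutually completely dependent copulas. Moreover, a $D_1$-typical copula is conjugate to all its Markov powers and embeds into a continuous-time Markov process.

Finally, we show that uniqueness breaks down in several neighboring settings: for the symmetrized metric, for exchangeable copulas, for linkages of dimension at least three, and in continuous time. The last case is the least expected. In Hilbert space the typical contraction semigroup is again unique \cite[Theorem 5.17]{EM}. For continuous semigroups of copulas we prove that typically every member at a positive time is conjugate to $B$, and yet every conjugacy class of semigroups is meager.

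Section 2 fixes notation and collects the results we quote. Section 3 contains the main theorem and its consequences, and Section 4 the settings without uniqueness. One longer proof is given in the Appendix.

\section{Notation and Preliminaries}
We write $\I=[0,1]$, and $\lambda$, $\lambda_d$ for the Lebesgue measure on $\I$ and $\I^d$. Functions are real-valued, and $\|\cdot\|$ is the $L^2$-norm. As usual, $M$ and $\Pi$ are the minimum and the product copula, $C^t(x,y)=C(y,x)$, and $\Cop_e=\{C\in\Cop: C=C^t\}$. For $C\in\Cop$ let $\mu_C$ be its doubly stochastic measure and $K_C$ its Markov kernel, so that $K_C(x,\cdot)$ is the law of $Y$ given $X=x$ if $(X,Y)\sim C$. We put
$$F_C(x,y):=K_C(x,[0,y]),\qquad Q_C(x,u):=\inf\{y\in\I: F_C(x,y)\ge u\},$$
and always use a version with $F_C(x,0)=0$. A Markov kernel $K$ on $\I$ belongs to a copula exactly if $\int K(x,[0,y])\,d\lambda(x)=y$ for all $y$. If $(X,U)$ has law $\lambda_2$, then $(X,Q_C(X,U))\sim C$. The metric $D_1$ is given by
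\begin{equation}\label{eq:D1}
D_1(A,C):=\int_{\I^2}|F_A-F_C|\,d\lambda_2=\int_{\I^2}|Q_A-Q_C|\,d\lambda_2 .
\end{equation}
The integrals agree since, for fixed $x$, both measure the area between the graphs of two distribution functions.

A \emph{Markov operator} is a positive operator on $L^1$ preserving constants and integrals. It is a contraction on $L^1$ and on $L^2$. The formula $T_Cf(x)=\int f(y)K_C(x,dy)$ identifies $\Cop$ with the Markov operators over $(\I,\lambda)$. We have $T_{C^t}=T_C^*$, and the Markov product satisfies $T_{A*C}=T_AT_C$ (see \cite{ODN}). By \cite{tru}, the space $(\Cop,D_1)$ is complete and separable, $D_1$-convergence implies weak convergence of the measures $\mu_C$, and it is equivalent to strong convergence of the operators $T_C$ on $L^1$, hence also on $L^2$. Products of contractions are jointly strongly continuous.

A copula is \emph{stochastically increasing} if $C(\cdot,y)$ is concave for every $y$, that is, if every $F_C(\cdot,y)$ agrees almost everywhere with a non-increasing function. These copulas form a convex, $d_\infty$-compact set $\Cop_{si}$, on which $d_\infty$ and $D_1$ induce the same topology (see \cite{SS}).

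An \emph{isomorphism} of standard probability spaces is a measure-preserving map which is bijective after discarding null sets. Any two non-atomic standard spaces are isomorphic, and a measure-preserving map is an isomorphism as soon as it generates the $\sigma$-field of its domain up to null sets. For a $\lambda$-preserving $h:\I\to\I$, the \emph{completely dependent} copula $C_h$ is the copula of $(X,h(X))$ with $X$ uniform, and $T_{C_h}f=f\circ h$. Let $\Aut$ be the group of isomorphisms of $(\I,\lambda)$. The copulas $C_\varphi$ with $\varphi\in\Aut$ are the \emph{mutually completely dependent} ones. On them $d_\infty$ and $D_1$ induce the same topology, which makes $\Aut$ a Polish group (see \cite{kechris}).

For $\varphi\in\Aut$ and $(X,Y)\sim C$ let $\varphi\cdot C$ be the copula of $(\varphi(X),\varphi(Y))$. Since
$$\varphi\cdot C=C_\varphi^t*C*C_\varphi ,$$
this is a continuous action of $\Aut$ on $(\Cop,D_1)$. The orbit $[C]:=\Aut\cdot C$ is the \emph{conjugacy class} of $C$. We will use the following two theorems.

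\begin{theorem}[{\cite[Theorem 3.5]{DT}}]\label{thm:DT}
If $F_C(x,\cdot)$ is continuous for almost every $x$, then for almost every $x$ the derivative $\partial_1C(x,y)$ exists and equals $F_C(x,y)$ for all $y\in\I$.
\end{theorem}

\begin{theorem}[Effros, see {\cite[Section 3.2]{gao}}]\label{thm:effros}
Let a Polish group $G$ act continuously on a Polish space. If an orbit $G\cdot z$ is non-meager in its relative topology, then it is a $G_\delta$-set and the map $g\mapsto g\cdot z$ from $G$ onto $G\cdot z$ is open.
\end{theorem}

We also need two elementary approximation facts.

\begin{Lemma}\label{lem:approx}
\begin{itemize}
\item[(i)] Let $Z_k,Z_k'$ have law $\lambda_d$ and suppose that $\E|Z_k-Z_k'|\to0$. Then $\|f(Z_k)-f(Z_k')\|\to0$, uniformly for $f$ in compact subsets of $L^2(\lambda_d)$.
\item[(ii)] If $\Omega$ is a standard probability space and $\pi:\Omega\to\I$ is measure-preserving, then for each $k$ there is an isomorphism $\pi_k:\Omega\to\I$ with $|\pi_k-\pi|\le1/k$.
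\end{itemize}
\end{Lemma}
\begin{proof}
(i) The linear maps $f\mapsto f(Z_k)-f(Z_k')$ have norm at most $2$ and tend to $0$ on the dense set of Lipschitz functions. (ii) The space $\Omega$ is non-atomic. Split $\I$ into $k$ intervals $J$ of equal length and map each $\pi^{-1}(J)$ isomorphically onto $J$.
\end{proof}

\section{The typical copula}
\subsection{Bernoulli copulas}
Let $\sigma(u_0,u_1,\ldots)=(u_1,u_2,\ldots)$ be the one-sided Bernoulli shift on $\I^{\mathbb N_0}$ with the product of Lebesgue measures.

\begin{Ex}[Deleting every other digit]\label{ex:B}
For $y=0.y_1y_2y_3\ldots$ in binary notation put
$$\gamma(y):=0.y_2y_4y_6\ldots,\qquad \beta(y):=0.y_1y_3y_5\ldots$$
Let $B:=C_\gamma^t$ be the copula of $(\gamma(Y),Y)$. It is a self-affine copula of the kind studied in \cite{FNR}. The number $\beta(\gamma^n(y))$ consists of the digits $y_i$ for which $i$ is an odd multiple of $2^n$. These index sets partition $\mathbb N$, so $\Psi_0:=(\beta\circ\gamma^n)_{n\ge0}$ is an isomorphism from $\I$ to $\I^{\mathbb N_0}$, and $\Psi_0\circ\gamma=\sigma\circ\Psi_0$.

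Since $\varphi\cdot B=C^t_{\varphi\circ\gamma\circ\varphi^{-1}}$, a copula $C$ lies in $[B]$ if and only if
\begin{equation}\label{eq:ber}
C=C_g^t\quad\text{and}\quad\Psi\circ g=\sigma\circ\Psi
\end{equation}
for some $\lambda$-preserving $g$ and some isomorphism $\Psi:\I\to\I^{\mathbb N_0}$. We call the elements of $[B]$ \emph{Bernoulli copulas}.
\end{Ex}

We will recognize Bernoulli copulas by means of three numbers. Put $Q_C^1:=Q_C$ and
$$Q_C^{n}(x,u_1,\ldots,u_n):=Q_C\big(Q_C^{n-1}(x,u_1,\ldots,u_{n-1}),u_n\big).$$
With $X,X',U_1,U_2,\ldots$ independent and uniform on $\I$, define
\begin{align*}
a(C)&:=\mathbb P\big(Q_C(X,U_1)=Q_C(X,U_2)\big),\\
b(C)&:=\inf\Big\{\int_{\I^2}|x-f(y)|\,d\mu_C(x,y): f \text{ continuous on } \I\Big\},\\
c(C)&:=\inf_{n\ge1}\E\big|Q_C^n(X,U_1,\ldots,U_n)-Q_C^n(X',U_1,\ldots,U_n)\big|.
\end{align*}
As $a(C)=\int\sum_yK_C(x,\{y\})^2\,d\lambda(x)$, we have $a(C)=0$ exactly if almost all $F_C(x,\cdot)$ are continuous. Continuous functions being dense in $L^1(\lambda)$, we have $b(C)=0$ exactly if $C^t$ is completely dependent. The number $c(C)$ measures how close two independently started copies of the Markov chain get when they are driven by the same noise.

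\begin{Lemma}\label{lem:structure}
If $a(C)=b(C)=c(C)=0$, then $C\in[B]$. More precisely, \eqref{eq:ber} holds with
\begin{equation}\label{eq:Psi}
\Psi(y)=\Big(\partial_1C\big(g^{n+1}(y),g^n(y)\big)\Big)_{n\ge0}.
\end{equation}
\end{Lemma}
\begin{proof}
Since $b(C)=0$, there is a $\lambda$-preserving $g$ with $(g(Y),Y)\sim C$ for uniform $Y$. Put $v(y):=F_C(g(y),y)$. Since $a(C)=0$, Theorem \ref{thm:DT} gives $v(y)=\partial_1C(g(y),y)$ for almost every $y$. Thus \eqref{eq:Psi} reads $\Psi=(v\circ g^n)_{n\ge0}$, and $\Psi\circ g=\sigma\circ\Psi$.

Given $g(Y)=x$, the variable $Y$ has the continuous distribution function $F_C(x,\cdot)$. By the probability integral transform, $v(Y)$ is uniform and independent of $g(Y)$, and $Y=Q_C(g(Y),v(Y))$ almost surely. Apply this to the uniform variable $g^j(Y)$. We find that $V_j:=v(g^j(Y))$ is uniform and independent of $g^{j+1}(Y)$, of which all $V_i$ and $g^i(Y)$ with $i>j$ are functions. Hence $(g^n(Y),V_{n-1},\ldots,V_0)$ has law $\lambda_{n+1}$, so $\Psi$ is measure-preserving, and
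$$Y=Q_C^n\big(g^n(Y),V_{n-1},\ldots,V_0\big)\quad\text{almost surely.}$$
Put $q_n(\mathbf u):=\int Q_C^n(x,\mathbf u)\,d\lambda(x)$ for $\mathbf u\in\I^n$. Jensen's inequality yields
$$\E|Y-q_n(V_{n-1},\ldots,V_0)|\le\E\big|Q_C^n(X,U_1,\ldots,U_n)-Q_C^n(X',U_1,\ldots,U_n)\big|.$$
The infimum of the right-hand side over $n$ is $c(C)=0$. So $Y$ is almost surely a measurable function of $\Psi(Y)$, and $\Psi$ is an isomorphism.
\end{proof}

\subsection{Baire category results for $\Cop$ and $\Cop_{si}$}
Baire's theorem allows us to treat the three conditions of Lemma \ref{lem:structure} one at a time.

\begin{Lemma}\label{lem:usc}
The functions $a,b,c$ are upper semicontinuous on $(\Cop,D_1)$. In particular their zero sets are $G_\delta$-sets.
\end{Lemma}
\begin{proof}
Let $D_1(C_k,C)\to0$. By \eqref{eq:D1}, $Q_{C_k}(X,U_i)\to Q_C(X,U_i)$ in $L^1$ for $i=1,2$. The diagonal of $\I^2$ is closed, so $\limsup_k a(C_k)\le a(C)$ by the Portmanteau theorem. The function $b$ is an infimum of continuous functions.

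The same holds for $c$ once we know that $Q^n_{C_k}\to Q^n_C$ in $L^1(\lambda_{n+1})$ for every $n$. For $n=1$ this is \eqref{eq:D1}. Suppose it holds for $n-1$, and put $Z_k=Q^{n-1}_{C_k}(X,U_1,\ldots,U_{n-1})$ and $Z=Q^{n-1}_{C}(X,U_1,\ldots,U_{n-1})$. Both $(Z_k,U_n)$ and $(Z,U_n)$ have law $\lambda_2$. Therefore
$$\E|Q_{C_k}(Z_k,U_n)-Q_C(Z,U_n)|\le D_1(C_k,C)+\E|Q_C(Z_k,U_n)-Q_C(Z,U_n)|,$$
which tends to $0$ by Lemma \ref{lem:approx}(i).
\end{proof}

\begin{Lemma}\label{lem:dense}
Each of the sets $\{a=0\}$, $\{b=0\}$, $\{c=0\}$ is $D_1$-dense in $\Cop$, and its intersection with $\Cop_{si}$ is $D_1$-dense in $\Cop_{si}$.
\end{Lemma}
\begin{proof}
Fix $C\in\Cop$ and $N\in\mathbb N$, and put $y_j=j/N$. If a copula $A$ satisfies
\begin{equation}\label{eq:sandwich}
F_C(x,y_{j-1})\le F_A(x,y)\le F_C(x,y_j)\qquad\text{for } y_{j-1}<y<y_j,\ 1\le j\le N,
\end{equation}
then $D_1(A,C)\le1/N$. Indeed, $F_C(x,y)$ lies between the same bounds, and their difference $p_j(x):=F_C(x,y_j)-F_C(x,y_{j-1})$ has integral $1/N$.

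(a) Let $F_A(x,\cdot)$ be the piecewise linear interpolation of $F_C(x,\cdot)$ at the nodes $y_j$. Then $\int F_A(x,y)\,d\lambda(x)=y$, so this defines a copula $A$. It satisfies \eqref{eq:sandwich} and $a(A)=0$. Each $F_A(\cdot,y)$ is a convex combination of two of the functions $F_C(\cdot,y_j)$, so $C\in\Cop_{si}$ implies $A\in\Cop_{si}$.

(b) We move the mass of each horizontal strip onto an increasing curve. The function $H_j(x):=N\int_0^xp_j\,d\lambda$ is a continuous distribution function. Put
$$s_j(x):=y_{j-1}+\frac{H_j(x)}{N},\qquad K_A(x,\cdot):=\sum_{j=1}^Np_j(x)\,\delta_{s_j(x)}.$$
The measure with first marginal $\lambda$ and kernel $K_A$ is the average over $j$ of the laws of $(X_j,s_j(X_j))$, where $X_j$ has distribution function $H_j$. The variable $s_j(X_j)$ is uniform on $[y_{j-1},y_j]$, and $X_j$ is almost surely a function of it. Hence $A$ is a copula with $b(A)=0$. For $y_{j-1}<y<y_j$ the set $\{s_j\le y\}$ is an interval $[0,x_y]$, and
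$$F_A(x,y)=\begin{cases}F_C(x,y_j)&\text{if }x\le x_y,\\ F_C(x,y_{j-1})&\text{if }x>x_y.\end{cases}$$
This gives \eqref{eq:sandwich}. If $C\in\Cop_{si}$, it also shows that $F_A(\cdot,y)$ is non-increasing outside a null set. Then $A(\cdot,y)$ is concave for all $y$ other than the nodes, and by continuity $A\in\Cop_{si}$.

(c) For $\eps\in(0,1)$ put
$$F_{A_\eps}(x,y):=\begin{cases}y&\text{if }y\le\eps,\\ \eps+(1-\eps)F_C\big(x,\frac{y-\eps}{1-\eps}\big)&\text{if }y>\eps.\end{cases}$$
The integral over $x$ equals $y$, so $A_\eps$ is a copula, and it lies in $\Cop_{si}$ if $C$ does. As $\eps\to0$, we have $F_{A_\eps}(x,y)\to F_C(x,y)$ whenever $F_C(x,\cdot)$ is continuous at $y$. Hence $D_1(A_\eps,C)\to0$. For $u\le\eps$ we have $Q_{A_\eps}(x,u)=u$ regardless of $x$. The two chains in the definition of $c(A_\eps)$ therefore coincide from the first $i$ with $U_i\le\eps$ onwards, and $c(A_\eps)\le\inf_n(1-\eps)^n=0$.
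\end{proof}

\begin{theorem}\label{thm:main}
The conjugacy class $[B]$ is a dense $G_\delta$-set in $(\Cop,D_1)$. For a typical $C\in(\Cop,D_1)$ we have $C=C_g^t$, and \eqref{eq:Psi} is an isomorphism between $g$ and the Bernoulli shift $\sigma$.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:usc} and \ref{lem:dense} and Baire's theorem, $\{a=b=c=0\}$ is a dense $G_\delta$-set. By Lemma \ref{lem:structure} it is contained in $[B]$, and \eqref{eq:Psi} applies to its elements. Being co-meager, $[B]$ is non-meager in its relative topology, so it is a $G_\delta$-set by Theorem \ref{thm:effros}.
\end{proof}

\begin{theorem}\label{thm:si}
The set $[B]\cap\Cop_{si}$ is a dense $G_\delta$-set in $(\Cop_{si},d_\infty)$, and for a typical element of this space the isomorphism is again given by \eqref{eq:Psi}.
\end{theorem}
\begin{proof}
The metrics $d_\infty$ and $D_1$ induce the same compact topology on $\Cop_{si}$. So $[B]\cap\Cop_{si}$ is a $G_\delta$-set by Theorem \ref{thm:main}, and $\{a=b=c=0\}\cap\Cop_{si}$ is a dense $G_\delta$-set by Lemmas \ref{lem:usc} and \ref{lem:dense}. Now apply Lemma \ref{lem:structure}.
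\end{proof}

These theorems decide every conjugation-invariant question. For other Borel properties, Theorem \ref{thm:main} reduces $D_1$-category to $d_\infty$-category.

\begin{Cor}\label{cor:transfer}
Let $\mathcal E\subseteq\Cop$.
\begin{itemize}
\item[(i)] If $\mathcal E$ is invariant under conjugation, then it is co-meager in $(\Cop,D_1)$ if $B\in\mathcal E$, and meager otherwise. The same holds for $\mathcal E\cap\Cop_{si}$ in $(\Cop_{si},d_\infty)$.
\item[(ii)] If $\mathcal E$ is a Borel set, then it is co-meager in $(\Cop,D_1)$ if and only if $S^t*B*S\in\mathcal E$ for a typical $S\in(\Cop,d_\infty)$.
\end{itemize}
\end{Cor}
\begin{proof}
(i) An invariant set either contains $[B]$ or is disjoint from it.

(ii) The map $\varphi\mapsto\varphi\cdot B$ from $\Aut$ onto the dense $G_\delta$-set $[B]$ is continuous and, by Theorem \ref{thm:effros}, open. Preimages of meager sets are therefore meager. If $\mathcal E$ is co-meager, then so is its preimage. Otherwise the Borel set $\mathcal E$ is meager in some non-empty open set, and the same is then true of its preimage. Finally, $\varphi\mapsto C_\varphi$ maps $\Aut$ homeomorphically onto a subset of $(\Cop,d_\infty)$ which is co-meager by Kim's theorem (\cite{kim}, \cite[Theorem 3.8]{DT}).
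\end{proof}

\subsection{Differentiability and mass distribution}
As in \cite{DT}, let $\Cop_p$ be the family of copulas $C$ such that for almost every $x$ the derivative $\partial_1C(x,y)$ fails to exist for some $y$. It was conjectured there that $\Cop_p$ contains all mutually completely dependent copulas. For the transposes of Bernoulli copulas we need this statement without invertibility.

\begin{Lemma}\label{lem:conj}
If $h$ is $\lambda$-preserving, then for almost every $x$ the derivative $\partial_1C_h(x,h(x))$ does not exist.
\end{Lemma}
\begin{proof}
Let $J_n(x)$ be the half-open dyadic interval of length $2^{-n}$ containing $x$. The number
$$r_n(x):=2^n\lambda\big(\{t\in J_n(x):h(t)\le h(x)\}\big)$$
is the difference quotient of $C_h(\cdot,h(x))$ over $J_n(x)$, so it converges whenever $\partial_1C_h(x,h(x))$ exists. The level sets of $h$ are null sets. By the probability integral transform, $r_n$ is therefore uniform on $\I$ under the normalized Lebesgue measure of each dyadic interval of length $2^{-n}$.

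Suppose that $(r_n)$ converges on a set of positive measure. Then there are $m\in\mathbb N$ and an interval $L$ of length $\frac12$ with rational endpoints such that $E:=\{x:r_n(x)\in L\text{ for all }n\ge m\}$ has positive measure. But $E$ fills at most half of every dyadic interval of length at most $2^{-m}$, contrary to Lebesgue's density theorem.
\end{proof}

\begin{theorem}\label{thm:mass}
A typical element $C$ of $(\Cop,D_1)$, and likewise of $(\Cop_{si},d_\infty)$, has the following properties.
\begin{itemize}
\item[(i)] $C^t$ is completely dependent, and $C$ is an extreme point of $\Cop$.
\item[(ii)] For almost every $x$, the map $y\mapsto\partial_1C(x,y)$ is defined on all of $\I$ and is a continuous, strictly increasing, singular distribution function. In particular $\mu_C$ has full support and $C\notin\Cop_p$.
\item[(iii)] For $\mu_C$-almost every $(x,y)$, the derivative $\partial_2C(x,y)$ does not exist.
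\end{itemize}
\end{theorem}
\begin{proof}
Typically $a(C)=0$ and $C=C_g^t$. Then $C$ is the only copula whose mass lies on $\{(x,y):x=g(y)\}$, so it is an extreme point. Lemma \ref{lem:conj}, applied to $g$, gives (iii).

For almost every $x$ the measure $K_C(x,\cdot)$ has no atoms and is carried by the $\lambda$-null set $g^{-1}(\{x\})$. In view of Theorem \ref{thm:DT}, only strict monotonicity remains to be shown. Let $J\subseteq\I$ be a non-empty open interval with rational endpoints. The function $C\mapsto\lambda(\{T_C\mathbf 1_J=0\})$ is upper semicontinuous by the Portmanteau theorem. It vanishes at the copulas $(1-\eps)C+\eps\Pi$ with $\eps>0$, which are dense in both spaces. So typically $K_C(x,J)>0$ for almost every $x$ and all such $J$.
\end{proof}

In particular, the copulas with irregular first derivative which are $D_1$-dense by \cite[Theorem 3.3]{DT} form a $D_1$-meager set.

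\subsection{The Markov chain of a typical copula}
A \emph{continuous semigroup} is a $D_1$-continuous family $(C_t)_{t\ge0}$ of copulas with $C_0=M$ and $C_{s+t}=C_s*C_t$. We identify it with the strongly continuous semigroup $P=(P_t)_{t\ge 0}$ of its Markov operators.

\begin{Ex}[The Poisson semigroup]\label{ex:poisson}
Let $\Omega$ be the probability space of a Poisson process of unit intensity on $(0,\infty)^2$. We call the coordinates of a point its age and its height. Let $\theta_t$ delete the points of age at most $t$ and reduce the age of the others by $t$. The maps $\theta_t$ are measure-preserving. Cutting the quadrant into strips of width $t$, which carry independent copies of a non-atomic law, shows that $\theta_t$ is isomorphic to $\sigma$ for every $t>0$.

The isometries $F\mapsto F\circ\theta_t$ form a strongly continuous semigroup on $L^2(\Omega)$, as one checks on the total set of functions $\omega\mapsto\exp(-\sum_{z\in\omega}f(z))$ with $f\ge0$ continuous and compactly supported. Their adjoints $\tilde P_t$ then form a strongly continuous semigroup of Markov operators. The kernel of $\tilde P_t$ ages all points by $t$ and fills the vacant strip with an independent Poisson process. An isomorphism from $\Omega$ to $\I$ turns $\tilde P$ into a continuous semigroup of copulas, all of which are Bernoulli for $t>0$. We call it the \emph{Poisson semigroup}.
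\end{Ex}

\begin{Cor}\label{cor:chain}
Every $C\in[B]$, hence every typical copula in the sense of Theorem \ref{thm:main} or \ref{thm:si}, has the following properties.
\begin{itemize}
\item[(i)] $C*C^t=M$, all powers $C^{*n}$ with $n\ge1$ are conjugate to $C$, and $D_1(C^{*n},\Pi)\to0$.
\item[(ii)] $C=C_1$ for a continuous semigroup $(C_t)_{t\ge0}$ in $\Cop$. In particular $C$ has Markov roots of all orders.
\item[(iii)] The stationary Markov chain $(X_n)_{n\in\mathbb Z}$ with copula $C$ is isomorphic to the two-sided Bernoulli shift with alphabet $\I$, but it is not $\alpha$-mixing.
\end{itemize}
\end{Cor}
\begin{proof}
Let $g$ and $\Psi$ be as in \eqref{eq:ber}. (i) The operator $T_C^*$ is an isometry, so $T_CT_C^*$ is the identity. We have $C^{*n}=C_{g^n}^t$, and $\sigma^n$ is isomorphic to $\sigma$ because $\I^n$ is isomorphic to $\I$. Since $(T_C^nf)\circ g^n=\E(f\,|\,g^n)$, reverse martingale convergence and Kolmogorov's zero-one law give $T_C^nf\to\int f\,d\lambda$ in $L^2$.

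(ii) Conjugate the semigroup of Example \ref{ex:poisson}.

(iii) Let $(U_n)_{n\in\mathbb Z}$ be independent and uniform, and put $X_n:=\Psi^{-1}(U_n,U_{n-1},\ldots)$. Then $X_{n-1}=g(X_n)$, so this is a stationary Markov chain with copula $C$. The variable $U_n$ is recovered as the first coordinate of $\Psi(X_n)$, which gives the isomorphism. As $X_0=g^n(X_n)$, all $\alpha$-mixing coefficients equal $\frac14$.
\end{proof}

Vershik \cite[Section 3.3]{vershik} asked whether the path shift of a generic Markov operator is a K-automorphism. By (iii), in the strong operator topology it is even Bernoulli.

\section{Settings without a typical conjugacy class}
\subsection{Other metrics and exchangeable copulas}
In $(\Cop,d_\infty)$ all conjugacy classes are meager. This follows from Kim's theorem and the classical fact that conjugacy classes in $\Aut$ are meager (see \cite[Section 2]{kechris}). The spectral method of Choksi and Nadkarni \cite{CN} gives the same for the complete metric $D_\partial(A,C):=D_1(A,C)+D_1(A^t,C^t)$.

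\begin{theorem}\label{thm:sym}
Every conjugacy class in $(\Cop,D_\partial)$, and every conjugacy class in $(\Cop_e,D_1)$, is meager.
\end{theorem}
\begin{proof}
Let $H_C$ be the restriction of $\frac12(T_C+T_C^*)$ to the centered functions in $L^2$, and fix an orthonormal basis $(f_i)_{i\ge1}$ of this space. Let $\nu_C=\sum_i2^{-i}\nu_{C,i}$, where $\nu_{C,i}$ is the spectral measure of $H_C$ at $f_i$. The null sets of $\nu_C$ depend only on $[C]$. The moments of $\nu_C$ are $D_\partial$-continuous, so $C\mapsto\nu_C$ is weakly continuous.

Fix $C_0$ and put $\nu=\nu_{C_0}$. The set $\mathcal E=\{C:\nu_C\perp\nu\}$ is disjoint from $[C_0]$. It is a $G_\delta$-set, being the zero set of the infimum of $\int f\,d\nu+\int(1-f)\,d\nu_C$ over all continuous $f:[-1,1]\to\I$.

It remains to prove that $\mathcal E$ is dense. Let $E_N$ be the conditional expectation with respect to $N$ intervals of equal length. The copulas $A_N$ with operators $E_NT_CE_N$ converge to $C$ in $D_\partial$, and $H_{A_N}$ has a finite spectrum $Z$. For $\eps,s\in(0,1)$ and $A=(1-\eps)A_N+\eps sM+\eps(1-s)\Pi$, the spectrum of $H_A$ is $(1-\eps)Z+\eps s$. Given $\eps$, it avoids the atoms of $\nu$ for all but countably many $s$, and then $A\in\mathcal E$. If $C$ is exchangeable, so is $A$. Since $D_\partial=2D_1$ on $\Cop_e$, both assertions follow.
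\end{proof}

\subsection{Higher dimensions}
Let $\mathcal L_k$ be the family of \emph{linkages}, that is, of copulas of vectors $(\mathbf X,Y)$ such that $\mathbf X=(X_1,\ldots,X_k)$ has law $\lambda_k$ and $Y$ is uniform. The metric $D_1$ extends to $\mathcal L_k$ by conditioning on $\mathbf X$ (see \cite{GJT}), and we obtain operators $T_C:L^2(\lambda)\to L^2(\lambda_k)$. An isomorphism from $\I^k$ to $\I$ makes $(\mathcal L_k,D_1)$ isometric to $(\Cop,D_1)$. So this space is Polish, and convergence in it is strong convergence of the operators. The group $\Aut$ acts continuously by applying $\varphi$ to all $k+1$ coordinates, and we again call the orbits conjugacy classes. Theorem \ref{thm:main} is the case $k=1$.

\begin{theorem}\label{thm:link}
For $k\ge2$, every conjugacy class in $(\mathcal L_k,D_1)$ is meager.
\end{theorem}

The obstruction is that a product of two independent signs doubles small errors, an effect familiar from recursions on trees (see \cite{AB}).

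\begin{proof}
Let $\mathcal H$ be the set of measurable $h:\I\to\{-1,1\}$ with $\int h\,d\lambda=0$, with the complete metric $d(h,h')=\lambda(\{h\ne h'\})$. For $(\mathbf X,Y)\sim C$ put
$$e_C(h):=\mathbb P\big(h(Y)\ne h(X_1)h(X_2)\big).$$
This is continuous in $h$, continuous and affine in $C$, and $e_{\varphi\cdot C}(h)=e_C(h\circ\varphi)$. The linkage $C^h$ with density $1+h(x_1)h(x_2)h(y)$ satisfies $e_{C^h}(h)=0$. If $d(h,h')=\delta$, then $h(X_1)h(X_2)\ne h'(X_1)h'(X_2)$ has probability $2\delta(1-\delta)$, and this probability is at most $e_C(h)+\delta+e_C(h')$. Hence
\begin{equation}\label{eq:expand}
d(h,h')\le\tfrac14\quad\Longrightarrow\quad d(h,h')\le2\big(e_C(h)+e_C(h')\big).
\end{equation}
Fix $h_0\in\mathcal H$. Define an open set $\mathcal W$ and an upper semicontinuous function $m$ by
$$\mathcal W:=\{C:e_C(h_0)<\tfrac1{64}\},\qquad m(C):=\inf\{e_C(h):d(h,h_0)\le\tfrac18\}.$$

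\emph{Step 1: $m$ takes only countably many values on each set $[C]\cap\mathcal W$.} For $A\in\mathcal W$, only functions $h$ with $e_A(h)<\frac1{64}$ matter in the infimum $m(A)$, and these satisfy $d(h,h_0)<\frac1{16}$ by \eqref{eq:expand}. Suppose that $A$ and $\varphi\cdot A$ lie in $\mathcal W$ and that $d(h_0\circ\varphi,h_0)<\frac1{16}$. If $h$ matters for $m(\varphi\cdot A)$, then $d(h\circ\varphi,h_0)<\frac18$. Thus $m(A)\le m(\varphi\cdot A)$, and by symmetry equality holds. So $\varphi\mapsto m(\varphi\cdot C)$ is locally constant on the separable space $\{\varphi\in\Aut:\varphi\cdot C\in\mathcal W\}$, which proves the claim.

\emph{Step 2: each level set $\mathcal W_r:=\{C\in\mathcal W:m(C)=r\}$ is nowhere dense.} Let $r>0$, $C\in\mathcal W_r$ and $\eps\in(0,1)$. Choose $h$ with $d(h,h_0)\le\frac18$ and $(1-\eps)e_C(h)<r$. Then $m((1-\eps)C+\eps C^h)<r$. So $\mathcal W_r$ lies in the boundary of the open set $\{m<r\}$, which is nowhere dense.

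For $r=0$ define contractions $T_C^{(n)}:L^2(\lambda)\to L^2(\lambda_{k^n})$ by $T_C^{(1)}=T_C$ and $T_C^{(n+1)}=(T_C^{(n)})^{\otimes k}T_C$. They depend strongly continuously on $C$. If $C\in\mathcal W_0$, a minimizing sequence for $m(C)$ is Cauchy by \eqref{eq:expand}. Its limit $h$ satisfies $e_C(h)=0$ and $\|h-h_0\|\le2^{-1/2}$. Then $T_Ch(\mathbf x)=h(x_1)h(x_2)$, so every $T_C^{(n)}h$ takes only the values $\pm1$. Hence $\mathcal W_0$ lies in the closed set
$$\big\{C:\|T_C^{(n)}h_0\|\ge1-2^{-1/2}\text{ for all }n\big\}.$$
This set has empty interior. Indeed, let $A=(1-\eps)C+\eps\Pi_{k+1}$, where $\Pi_{k+1}$ is the product copula. Then $T_A$ has norm at most $1-\eps$ on centered functions. If a contraction preserves constants and maps centered functions to centered functions with norm at most $q\le1$, then its tensor powers do the same, as one sees by splitting each tensor factor orthogonally into constants and centered functions. Thus $\|T_A^{(n)}h_0\|\le(1-\eps)^n$.

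\emph{Step 3: the open set $\Aut\cdot\mathcal W$ is dense.} Let $(\mathbf X,Y)\sim C$ and $(\mathbf X',Y')\sim C^{h_0}$ be independent. By Lemma \ref{lem:approx}(ii) there are isomorphisms $\pi_n:\I^2\to\I$ with $|\pi_n(x,x')-x|\le1/n$. Put $\mathbf Z_n=(\pi_n(X_i,X_i'))_{i\le k}$ and $Y_n=\pi_n(Y,Y')$, and let $C_n\in\mathcal L_k$ be the copula of $(\mathbf Z_n,Y_n)$. Since $\E(f(Y)\,|\,\mathbf Z_n)=T_Cf(\mathbf X)$, Lemma \ref{lem:approx}(i) gives
$$\|T_{C_n}f-T_Cf\|\le\|f(Y_n)-f(Y)\|+\|T_Cf(\mathbf X)-T_Cf(\mathbf Z_n)\|\to0.$$
The function $h\in\mathcal H$ given by $h(\pi_n(x,x'))=h_0(x')$ has $e_{C_n}(h)=0$. Writing $h=h_0\circ\varphi$ with $\varphi\in\Aut$, we get $\varphi\cdot C_n\in\mathcal W$.

By Steps 1 and 2, every class meets $\mathcal W$, and hence every translate of $\mathcal W$, in a meager set. Countably many translates cover the dense open set $\Aut\cdot\mathcal W$. So every class is meager.
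\end{proof}

\subsection{Continuous time}
Let $\mathcal M$ be the family of continuous semigroups with the metric $\max_{0\le t\le1}D_1(A_t,C_t)$. The Markov product being jointly $D_1$-continuous, $\mathcal M$ is complete and separable. Convergence in $\mathcal M$ means strong convergence of the operators, locally uniformly in $t$. The group $\Aut$ acts by conjugating all $C_t$ with the same $\varphi$.

\begin{Lemma}\label{lem:transport}
Let $P\in\mathcal M$, let $\Omega,\pi,\pi_k$ be as in Lemma \ref{lem:approx}(ii), and let $\tilde P^k$ be strongly continuous semigroups of Markov operators over $\Omega$ such that
$$\sup_{t\le1}\|\tilde P^k_t(f\circ\pi)-(P_tf)\circ\pi\|\to0\qquad\text{for all }f\in L^2(\lambda).$$
Then the semigroups $P^k\in\mathcal M$ defined by $(P^k_tf)\circ\pi_k=\tilde P^k_t(f\circ\pi_k)$ converge to $P$.
\end{Lemma}
\begin{proof}
We have
$$\|P^k_tf-P_tf\|\le\|f\circ\pi_k-f\circ\pi\|+\|\tilde P^k_t(f\circ\pi)-(P_tf)\circ\pi\|+\|(P_tf)\circ\pi-(P_tf)\circ\pi_k\|.$$
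The set $\{P_tf:t\le1\}$ is compact, so Lemma \ref{lem:approx}(i) applies.
\end{proof}

\begin{theorem}\label{thm:cont}
\begin{itemize}
\item[(i)] The conjugacy class of the Poisson semigroup is dense in $\mathcal M$.
\item[(ii)] A typical $(C_t)_{t\ge0}\in\mathcal M$ satisfies $C_t\in[B]$ for every $t>0$.
\item[(iii)] Every conjugacy class in $\mathcal M$ is meager.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Hille's exponential formula (see \cite{HP}) states that $\exp(tn(P_{1/n}-\mathrm{Id}))f\to P_tf$ locally uniformly in $t$. Together with Theorem \ref{thm:main} it shows that the semigroups
\begin{equation}\label{eq:jump}
P_t=\exp\big(tr(T_C-\mathrm{Id})\big)=e^{-rt}\sum_{n\ge0}\frac{(rt)^n}{n!}T_C^n,\qquad r>0,\ C\in[B],
\end{equation}
are dense in $\mathcal M$. Fix one of them and let $\Psi$ be as in \eqref{eq:ber}. In the coordinates given by $\Psi$, the kernel of $T_C$ puts a new independent uniform entry in front of a sequence.

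In Example \ref{ex:poisson}, let $z_0,z_1,\ldots$ be the heights of the points of height at most $r$, ordered by increasing age. The map $\pi:=\Psi^{-1}(z_0/r,z_1/r,\ldots)$ from $\Omega$ to $\I$ is measure-preserving. The kernel of $\tilde P_t$ puts a Poisson$(rt)$ number of independent uniform entries in front of $(z_i/r)_{i\ge0}$. Hence $\tilde P_t(f\circ\pi)=(P_tf)\circ\pi$. By Lemma \ref{lem:transport}, $P$ is a limit of conjugates of the Poisson semigroup.

(ii) By Theorem \ref{thm:main}, $[B]=\bigcap_j\mathcal O_j$ with open sets $\mathcal O_j$. By compactness, the semigroups with $C_t\in\mathcal O_j$ for all $t\in[1/n,n]$ form an open set. The intersection of these sets over all $j$ and $n$ is dense by (i) and Example \ref{ex:poisson}.

(iii) is proved in the Appendix.
\end{proof}

\appendix
\section{Proof of Theorem \ref{thm:cont}(iii)}
We use a standard observation on Polish group actions (see \cite{KR}): if an orbit is not meager, then the translates of one of its points by small group elements are already dense in some open set. We will find quantities which such translates can hardly change, but which change substantially when a semigroup is run on a rapidly oscillating clock.

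\emph{Step 1: local standard deviations.} For a strongly continuous semigroup $P$ of Markov operators over a standard probability space, $f\in L^2$ and $t>0$, put
$$\Sigma^P_t(f):=t^{-1/2}\big(P_t(f^2)-(P_tf)^2\big)^{1/2}.$$
Standard deviation is a seminorm and $P_t$ preserves integrals, so
\begin{equation}\label{eq:sigma}
|\Sigma^P_t(f)-\Sigma^P_t(f')|\le\Sigma^P_t(f-f'),\qquad
\|\Sigma^P_t(f)\|^2=\frac{\|f\|^2-\|P_tf\|^2}{t}\le\frac{2\|f\|\,\|f-P_tf\|}{t}.
\end{equation}
Let $L$ be the generator of $P$ and $R^Ph:=\int_0^\infty e^{-t}P_th\,dt$ for $h\in L^2$. From $LR^Ph=R^Ph-h$ we get
\begin{equation}\label{eq:res}
\|R^Ph\|\le\|h\|,\qquad\|R^Ph-P_tR^Ph\|\le2t\|h\|.
\end{equation}
By \eqref{eq:sigma} and \eqref{eq:res}, the map $h\mapsto\Sigma_t^P(R^Ph)$ is $2$-Lipschitz on $L^2$ for every $t>0$. For $P\in\mathcal M$ define
\begin{align*}
\Delta_{s,t}(P,h)&:=\|\Sigma_s^P(R^Ph)-\Sigma_t^P(R^Ph)\|,\\
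\eta(P,h)&:=\lim_{t\to0}\|\Sigma_t^P(R^Ph)\|=\big(2\langle R^Ph,\,h-R^Ph\rangle\big)^{1/2}.
\end{align*}
In $h$ these functions are Lipschitz with constants $4$ and $2$. Their value at $(\varphi\cdot P,h)$ equals their value at $(P,h\circ\varphi)$. For fixed $s,t,h$ they are continuous in $P$. Indeed, $R^Ph$ depends continuously on $P$ in $L^2$, hence $\Sigma^P_t(R^Ph)^2$ does so in $L^1$, and $|\sqrt p-\sqrt q|^2\le|p-q|$ for $p,q\ge0$.

\emph{Step 2: consequences of a non-meager class.} Suppose that the class of $P^0\in\mathcal M$ is not meager. For a semigroup of the form \eqref{eq:jump}, the operator $R^P$ is onto, and $\eta(P,h)^2=2r\langle f,f-T_Cf\rangle$ with $f=R^Ph$. This is positive unless $T_Cf=f$, and $T_C\neq\mathrm{Id}$. So the closed invariant set $\{P:\eta(P,\cdot)\equiv0\}$ is nowhere dense, and it cannot contain $P^0$. We may therefore fix $h$ with $\eta(P^0,h)=1$. Put
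$$\kappa:=\Big(\int_0^1(1-\sqrt{2u})^2\,du\Big)^{1/2}>0$$
and choose $\delta>0$ with $\kappa(1-2\delta)>8\delta$. Countably many left translates of the open set $V:=\{\varphi:\|h\circ\varphi-h\|<\delta\}$ cover $\Aut$. Hence $V\cdot P^0$ is not meager, and its closure contains a non-empty open set $\mathcal O$. By Step 1,
\begin{equation}\label{eq:rigid}
\eta(P,h)\ge1-2\delta,\qquad|\Delta_{s,t}(P,h)-\Delta_{s,t}(P',h)|\le8\delta\qquad\text{for all }P,P'\in\mathcal O,\ s,t>0.
\end{equation}
Choose $P\in\mathcal O$ of the form \eqref{eq:jump} and put $f:=R^Ph$. The generator $L$ is bounded on $L^1$ and on $L^2$, so $\Sigma_t^P(f)^2\to L(f^2)-2fLf$ in $L^1$ as $t\to0$. Thus $\Sigma_t^P(f)$ converges in $L^2$ to a function $\Sigma_0$, and
\begin{equation}\label{eq:flat}
\|\Sigma_0\|=\eta(P,h)\ge1-2\delta,\qquad\lim_{k\to\infty}\Delta_{1/(2k),\,1/k}(P,h)=0.
\end{equation}

\emph{Step 3: an oscillating clock.} Let $w$ be the $1$-periodic function equal to $2$ on $[0,\frac12)$ and to $0$ on $[\frac12,1)$. Put $\tau^k_t(\vartheta):=\int_0^tw(\vartheta+ku)\,du$. Then
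$$0\le\tau^k_t\le2t,\qquad|\tau^k_t-t|\le\tfrac1k,\qquad\tau^k_{s+t}(\vartheta)=\tau^k_s(\vartheta)+\tau^k_t(\vartheta+ks).$$
On $\Omega=\I\times\mathbb R/\mathbb Z$ with the product measure, the formula
$$\tilde P^k_tF(x,\vartheta):=\big(P_{\tau^k_t(\vartheta)}F(\cdot,\vartheta+kt)\big)(x)$$
therefore defines a strongly continuous semigroup of Markov operators. Because $|\tau_t^k-t|\le1/k$, Lemma \ref{lem:transport} applies with $\pi(x,\vartheta)=x$. The resulting semigroups $P^k$ converge to $P$, so they lie in $\mathcal O$ for large $k$.

Write $\tilde\Sigma^k_t$ for $\Sigma_t^{\tilde P^k}$ and put $\tilde f:=f\circ\pi$. With $\tau=\tau^k_t(\vartheta)$ we have
$$\tilde\Sigma^k_t(\tilde f)(x,\vartheta)=(\tau/t)^{1/2}\,\Sigma^P_\tau(f)(x),$$
read as $0$ if $\tau=0$. For $t=1/k$ the ratio $\tau/t$ equals $1$. For $t=1/(2k)$ and $\vartheta\in[0,1)$ it equals $2|1-2\vartheta|$, which is uniformly distributed on $[0,2]$. Consequently
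\begin{equation}\label{eq:gap}
\lim_{k\to\infty}\big\|\tilde\Sigma^k_{1/(2k)}(\tilde f)-\tilde\Sigma^k_{1/k}(\tilde f)\big\|=\kappa\|\Sigma_0\|.
\end{equation}

It remains to replace $\tilde f$ by $F_k:=(R^{P^k}h)\circ\pi_k$. Since $P^k\to P$, Lemma \ref{lem:approx}(i) gives $\|F_k-\tilde f\|\to0$. From \eqref{eq:res} and $\tau^k_t\le2t$ we obtain $\|F_k-\tilde P^k_tF_k\|\le2t\|h\|$ and $\|\tilde f-\tilde P^k_t\tilde f\|\le4t\|h\|$. Now \eqref{eq:sigma} yields
$$\sup_{t>0}\big\|\tilde\Sigma^k_t(F_k)-\tilde\Sigma^k_t(\tilde f)\big\|^2\le12\,\|h\|\,\|F_k-\tilde f\|\to0.$$
As $\tilde\Sigma^k_t(F_k)=\Sigma_t^{P^k}(R^{P^k}h)\circ\pi_k$, it follows from \eqref{eq:gap} that
$$\lim_{k\to\infty}\Delta_{1/(2k),\,1/k}(P^k,h)=\kappa\|\Sigma_0\|\ge\kappa(1-2\delta)>8\delta.$$
Together with \eqref{eq:flat} this contradicts \eqref{eq:rigid}. \qed

\end{document}
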